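# Learning Arbitrary Concept Classes from Selfish Agents: The Price Is Still Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must produce one classifier for $n$ agents. Each agent labels a sample from its own distribution, and may lie to obtain a classifier it prefers. When the benchmark consists of the two constant functions, twice the optimal risk is known to be attainable. For general concept classes the best published ratio is $3-2/n$, and it requires all agents to have the same distribution. We give a mechanism with ratio 2 for every class of finite VC dimension and for arbitrary distributions, and show that no nontrivial class admits a better ratio. The mechanism uses no payments and may output a classifier outside the class. It is not strategyproof; rather, its guarantee holds as long as agents avoid lies that are certain to hurt them, and hence in every equilibrium. For fixed $\delta>0$, ratio $2+\delta$ takes a number of labels linear in the VC dimension and polynomial in the other parameters. The result extends to unknown distributions and to regression.

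## Introduction

When a classifier is trained on labels supplied by the parties who will live with its decisions, each party has a reason to distort its labels. A basic question is how much accuracy this must cost.

Meir, Procaccia and Rosenschein (2008) answered it for the smallest nontrivial concept class, the two constant functions: the cost is a factor of 2. They posed richer classes as the next goal. Later work found that, for strategyproof mechanisms that select a concept from the class, richer classes are considerably more expensive.

Their paper also suggests another route. Its Remark 3 notes that one can analyze manipulable mechanisms under the assumption that agents lie only to their advantage, and its learning result (Theorem 12) is of this kind. We follow that route, and show that the factor of 2 extends from two functions to every learnable class.

### Motivating Examples

Suppose that several hospitals adopt a common screening rule. Their patient populations overlap but differ, and their specialists disagree on some cases. Each hospital can label only a limited sample, and cares only about its own patients. It may therefore mislabel some cases to pull the rule its way on others. The same tension arises when regional offices label content for a single moderation filter. In neither example is a constant decision useful, nor do the agents share one distribution.

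### Overview of Models and Results

We begin with the learning model of Meir et al. (2008), in which the agents' distributions are known and their labels are private. Let $C$ have VC dimension $d$, and let $r^*$ be the optimal global risk in $C$. We assume only that an agent does not tell a lie whose correction would strictly help it *whatever the others report*. Our main result (Theorem 5) is a mechanism with expected risk at most

$$(2+\delta)\,r^*+\epsilon$$

that asks each agent for $(2\kappa)^{O(1/\delta)}\, d\,\epsilon^{-2}\log^2(2/\epsilon)$ labels. The parameter $\kappa\in[1,n]$ measures how different the distributions are, and equals 1 when they coincide. Taking $\delta=\epsilon$ gives ratio exactly 2, with a sample that is still linear in $d$, though exponential in $1/\epsilon$.

The ratio is optimal for every class with at least two concepts (Theorem 10 and Corollary 11). In the second part of the paper we dispense with knowledge of the distributions (Theorem 12), and obtain the same ratio for regression with the absolute loss (Theorem 13).

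The mechanism fits personal hypotheses to each agent, and lets them vote at every point using the rule for two functions. There are two obstacles. Honest hypotheses may all make their errors in the same place. Moreover, an agent's vote matters most where the election is close, so it may give up accuracy elsewhere. We show that both obstacles matter only if some agent's hypothesis could be improved by consulting the vote tally. We therefore build a ladder of hypothesis classes, each of which can consult the tallies of the previous one, and pick a rung at random. At most rungs, climbing one step improves very little.

Our mechanism is *improper*: its output need not belong to $C$. We make no claim of computational efficiency.

### Related Work

When all agents share their inputs, random dictatorship gives ratio $3-2/n$ for any class (Meir, Procaccia, and Rosenschein 2009; 2012). This is optimal for strategyproof mechanisms that output a concept of the class (Meir et al. 2011). Without shared inputs, such mechanisms have no constant ratio if they are deterministic, or if they are randomized and satisfy further conditions (Meir, Procaccia, and Rosenschein 2010; 2012). Balkanski and Zhu (2024) study what advice adds to these bounds. We escape the lower bounds by relaxing both properness and exact strategyproofness.

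With unlimited labels, improper learning is easy, since one can hold a separate vote at each point. One can also vote in each cell of a partition on which every concept is nearly constant. However, such partitions can require a number of cells exponential in the dual VC dimension, and so up to doubly exponential in $d$ (Kremer, Nisan, and Ron 1999; Hu et al. 2026). The difficulty is to generalize from few labels.

For regression with the absolute loss and many points per agent, Dekel, Fischer and Procaccia (2010) obtain ratio 3 for constant functions and for homogeneous linear functions on the line. Other work gives each agent a single point, and studies strategyproof rules (Chen et al. 2018; Huang et al. 2026) or equilibria (Hossain and Shah 2020).

Our guarantee is a form of implementation in undominated strategies (Jackson 1992; Babaioff, Lavi, and Pavlov 2009), which Frongillo et al. (2021) apply to forecasting. We borrow from Błasiok et al. (2024) the observation that the optimal loss is nearly flat along most of a nested sequence of classes. They use it to derive multicalibration; similar iterations appear in Alon et al. (2000) and in Dwork and Tankala (2025). Here the classes are closed under the hypotheses that *other agents* can induce by lying, and flatness is used to control incentives.

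## A Setting with Known Distributions

Let $I=\{1,\dots,n\}$ be the set of agents and $\mathcal X$ the input space. Agent $i$ has a distribution $\rho_i$ over $\mathcal X$ and a private function $Y_i:\mathcal X\to[0,1]$. The true label of its sampled point $x$ is 1 with probability $Y_i(x)$, and 0 otherwise. The deterministic labels of Meir et al. (2008) are the case $Y_i(x)\in\{0,1\}$.

A *classifier* is a function $h:\mathcal X\to[0,1]$, giving the probability of predicting 1. The expected 0–1 loss is $\ell(a,y)=y+(1-2y)a$. The *subjective* and *global* risks are

$$R_i(h)=\int \ell(h,Y_i)\,d\rho_i,\qquad R(h)=\frac1n\sum_{i\in I}R_i(h).$$

Fix a class $C$ of $\{0,1\}$-valued concepts with VC dimension $d\ge1$, and let $r^*=\inf_{c\in C}R(c)$. We make the customary measurability assumptions. No upper bound depends on the size of $\mathcal X$.

Let $\mu=\frac1n\sum_i\rho_i$, and let $q_i$ be the density of $\rho_i/n$ with respect to $\mu$, chosen so that $q(x)=(q_1(x),\dots,q_n(x))$ is always a probability vector. Define

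$$\kappa=\sum_{i\in I}\sup_x q_i(x).$$

Then $1\le\kappa\le n$, and $\kappa$ can be taken to be at most the number of distinct distributions.

A *mechanism* tosses public coins and hands each agent a list of at most $m$ points, divided into *blocks*. The agents simultaneously report labels, and the mechanism outputs a classifier. Any private coins can be averaged into the output.

**Definition 1.** A report of agent $i$ is *self-defeating* if it has a block such that replacing the labels of that block by the true ones strictly lowers $R_i$, whatever the other agents report. A profile of reports is *admissible* if none of its reports is self-defeating.

**Definition 2.** A mechanism is an *$(\alpha,\epsilon)$-approximation* if, for all $Y_1,\dots,Y_n$,

$$\mathbb E\Big[\max_{\text{admissible profiles}}R(\text{output})\Big]\le\alpha r^*+\epsilon .$$

The expectation is over the coins, the sampled points and their true labels.

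**Remark 3.** Neither a truthful report nor a best response to any belief is self-defeating. Definition 2 therefore covers all Nash, correlated and Bayes–Nash equilibria, and any mixture of honest and optimizing agents, even with mistaken beliefs. Our assumption is formally incomparable with that of Theorem 12 of Meir et al. (2008). Theirs lets an agent who can gain from some lie report anything at all, whereas ours permits harmless lies. Both hold for honest agents, and for optimizers who break ties in favor of the truth.

### The Two-Function Rule

If the agents who favor label 1 have total weight $t$, the randomized mechanism of Meir et al. (2008) chooses 1 with probability

$$\varphi(t)=\begin{cases}\dfrac{t}{2-2t}& t\le 1/2,\\[2mm] \dfrac{3t-1}{2t}& t\ge 1/2.\end{cases}$$

Note that $\varphi(1-t)=1-\varphi(t)$. The derivative $\varphi'(t)=1/(2\max\{t,1-t\}^2)$ lies in $[1/2,2]$ and is 8-Lipschitz.

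Let $\lambda(t)=\varphi(t)/t$, with $\lambda(0)=1/2$. This function lies in $[1/2,9/8]$ and is 2-Lipschitz. Furthermore,

$$2\lambda(t)\le 1+2\varphi(t).\tag{1}$$

Indeed, (1) is an equality for $t\le1/2$, and reduces to $(2t-1)^2\ge0$ for $t\ge1/2$.

The original analysis of $\varphi$ assumes that each agent votes for its preferred label. We need a version for arbitrary votes and arbitrary voting weights.

**Lemma 4.** *Let $q,w$ be probability vectors, let $v_i,y_i\in[0,1]$, and let $c\in\{0,1\}$. Put $T=\sum_i w_iv_i$ and $t=|T-c|$. Then*

$$\sum_i q_i\ell(\varphi(T),y_i)\le 2\sum_i q_i\ell(c,y_i)+\lambda(t)\sum_i q_i\big[\ell(v_i,y_i)-\ell(c,y_i)\big]+\lambda(t)\sum_i(w_i-q_i)|v_i-c|.$$

*Proof.* The statement is unchanged if $c,v_i,y_i$ are replaced by $1-c,1-v_i,1-y_i$. So assume $c=0$, whence $t=T$, and let $e=\sum_iq_iy_i$. The left side equals $e+\varphi(t)(1-2e)$. The right side equals

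$$2e+\lambda(t)\,t-2\lambda(t)\sum_iq_iv_iy_i\;\ge\;2e+\varphi(t)-2\lambda(t)e .$$

The difference is at least $e\,(1+2\varphi(t)-2\lambda(t))$, which is nonnegative by (1). □

It is tempting to let each agent vote, at every point, according to its best concept in $C$. This fails even when everyone is honest. Take a shared distribution on $\{0,\dots,n\}$ in which the points $1,\dots,n$ have mass $a$ each and point 0 has slightly less. Agent $i$ labels only point $i$ with 1. Let $C$ consist of the zero function and the indicators of the sets $\{0,i\}$. Then $r^*\le a$, while agent $i$ prefers $\{0,i\}$. The vote is unanimously wrong at point 0, and for large $n$ its risk is about $5a/2$.

Observe that in this example an agent could locate its error by looking at the tally. Our mechanism makes that possible.

### The Mechanism

A *weighting of depth $B$* assigns to each $x$ a probability vector $w(x)$, such that $w_i(x)>2^{-B}\sup w_i$ for all $i$ and $x$. The reader may think of $w$ as $q$.

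A *seat* is a pair $s=(i,b)$ with $i\in I$ and $1\le b\le B$. Define

$$u_s=2^{1-b}\sup w_i,\qquad X_s=\{x: u_s/2<w_i(x)\le u_s\},\qquad R_s(h)=\frac1n\int_{X_s}\ell(h,Y_i)\,d\rho_i .$$

The sets $X_s$ belonging to any one agent partition $\mathcal X$, and so $\sum_sR_s=R$.

Suppose that every seat $s$ holds a classifier $h_s$. The *vote* of agent $i$ is the function $v_i$ that equals $h_s$ on $X_s$ for each of its seats. The *tally* is $T=\sum_iw_iv_i$.

For $s=(i,b)$ and $t\in[0,1]$, let

$$\beta_s(x,t)=\frac{w_i(x)\varphi'(t)}{2u_s}-\frac18\quad\text{for }x\in X_s,$$

and $\beta_s(x,t)=0$ elsewhere. This function takes values in $[0,1]$ and is 4-Lipschitz in $t$.

We now define the ladder. Let $H_{s,0}=C$. Given the classes $H_{s,k}$ of all seats, let $\mathcal T_k$ be the convex hull of all tallies obtainable with $h_s\in H_{s,k}$. Then $H_{s,k+1}$ consists of all functions of the two forms

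$$h+\beta_s(\cdot,T)\,(h'-h)\qquad\text{and}\qquad h+\tfrac12\lambda(|T-h'|)\,(h'-h),\tag{2}$$

where $h,h'\in H_{s,k}$ and $T\in\mathcal T_k$. We call these functions *blends*. They take values in $[0,1]$, and choosing $h'=h$ shows that $H_{s,k}\subseteq H_{s,k+1}$. The ladder does not depend on any labels.

**Mechanism 1** (with parameters $w$, $K$, $m$)

1. Draw $k$ uniformly from $\{0,\dots,K-1\}$ and announce it.
2. Draw $m$ independent points from each $\rho_i$, and request their labels from agent $i$. For each of its seats $s$, the points in $X_s$ form a block.
3. For each seat, choose $h_s\in H_{s,k}$ whose total loss on the reported block is within 1 of the infimum. Use a fixed rule that looks only at $k$ and this block.
4. Compute the tally $T$ and output the classifier $\varphi(T)$.

**Theorem 5.** *Let $\delta,\epsilon\in(0,1)$. For suitable $w$ and $K$, Mechanism 1 is a $(2+\delta,\epsilon)$-approximation with*

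$$m=(2\kappa)^{O(1/\delta)}\cdot\frac{d\,\log^2(2/\epsilon)}{\epsilon^2}.$$

*Proof.* We analyze an arbitrary weighting $w$ of depth $B$ with $\sum_i\sup w_i\le\kappa$, and choose it at the end. Until then, this inequality is the only property of $\kappa$ that we use.

We first show that the ladder can be learned. For a class $F$ of real functions, let

$$\mathrm{Rad}(F)=\sup_{x_1,\dots,x_m}\mathbb E\,\sup_{f\in F}\frac1m\sum_{l=1}^m\xi_lf(x_l),$$

where the $\xi_l$ are independent uniform signs. We use the following standard facts (Boucheron, Bousquet, and Lugosi 2005; Shalev-Shwartz and Ben-David 2014, Chapter 26).

- (a) $\mathrm{Rad}(C)\le A\sqrt{d/m}$ for an absolute constant $A\ge1$.
- (b) $\mathrm{Rad}$ is unchanged by taking convex hulls, and is subadditive under sums of classes. For $[0,1]$-valued classes, $\mathrm{Rad}(F\cup F')\le\mathrm{Rad}(F)+\mathrm{Rad}(F')+1/\sqrt m$. (To see the last bound, center each class at one of its members.)
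- (c) Let $\Psi(x,\cdot)$ be $L$-Lipschitz in the Euclidean norm for every $x$. The functions $x\mapsto\Psi(x,f_1(x),\dots,f_p(x))$, with $f_j\in F_j$, have complexity at most $\sqrt2L\sum_j\mathrm{Rad}(F_j)$ (Maurer 2016). For $p=1$ the factor $\sqrt2$ can be dropped.
- (d) For $m$ i.i.d. points, the expected supremum over $F$ of the true mean minus the sample mean is at most $2\,\mathrm{Rad}(F)$. The same holds with the sign reversed.

**Lemma 6.** *Let $L_k=A(41\kappa)^k\sqrt{d/m}$. Then $\mathrm{Rad}(H_{s,k})\le L_k$ for every seat, and $\mathrm{Rad}(\mathcal T_k)\le2\kappa L_k$.*

*Proof.* The first claim holds for $k=0$ by (a). Suppose it holds for $k$. A tally is a sum, over the seats, of $h_s$ times a fixed function with values in $[0,u_s]$. Since $\sum_su_s\le2\kappa$, facts (b) and (c) give the second claim for $k$.

View the two expressions in (2) as functions of the three numbers $h(x),h'(x),T(x)$. Their coordinatewise Lipschitz constants are at most $(1,1,4)$ and $(1,2,1)$, respectively. Hence

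$$\mathrm{Rad}(H_{s,k+1})\le\sqrt2\,(\sqrt{18}+\sqrt6)(2+2\kappa)L_k+\frac1{\sqrt m}\le41\kappa L_k .\qquad\square$$

Let $\mathrm{OPT}_{s,k}=\inf_{h\in H_{s,k}}R_s(h)$. Let $\hat h_s$ be the classifier that Step 3 would select from the *true* labels, and define the *slack*

$$\eta_s=R_s(\hat h_s)-\mathrm{OPT}_{s,k+1}\ge0 .$$

The slack does not depend on the reports, and it is small on average.

**Lemma 7.** *For every seat $s$ and every $c\in C$, we have $\mathbb E[\eta_s]\le R_s(c)/K+3L_K/n$.*

*Proof.* Fix $k$. The quantity $nR_s(h)$ is the mean of $\mathbf 1_{X_s}(x)\ell(h(x),y)$ over a truthfully labeled point of the agent. By (c), these functions have complexity at most $L_K$ as $h$ ranges over $H_{s,k}$. Since $\hat h_s$ minimizes their sample mean to within $1/m$, fact (d) gives

$$n\,\mathbb E[R_s(\hat h_s)\mid k]\le n\,\mathrm{OPT}_{s,k}+2L_K+1/m\le n\,\mathrm{OPT}_{s,k}+3L_K .$$

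Now average over $k$. The differences $\mathrm{OPT}_{s,k}-\mathrm{OPT}_{s,k+1}$ telescope, and their sum is at most $\mathrm{OPT}_{s,0}\le R_s(c)$. □

The next lemma is the only place where incentives enter. An admissible lie may change the seat's classifier completely, but the result must remain nearly optimal, even against the next rung.

**Lemma 8.** *In every admissible profile, $R_s(h_s)\le\mathrm{OPT}_{s,k+1}+9\eta_s$ for every seat $s$.*

*Proof.* Let $s=(i,b)$. Fix arbitrary labels for all other blocks of all agents. Let $T^0$ and $T^1$ be the tallies when seat $s$ holds $\hat h_s$ and $h_s$, respectively. For $r\in[0,1]$ put $T^r=(1-r)T^0+rT^1\in\mathcal T_k$. The difference $T^1-T^0$ equals $w_i(h_s-\hat h_s)$ on $X_s$ and vanishes elsewhere. Thus

$$\frac{d}{dr}R_i(\varphi(T^r))=\int_{X_s}(1-2Y_i)\,w_i\,\varphi'(T^r)\,(h_s-\hat h_s)\,d\rho_i .$$

On $X_s$ we have $w_i\varphi'(T^r)=u_s\big(\tfrac14+2\beta_s(\cdot,T^r)\big)$. Let $g_r=\hat h_s+\beta_s(\cdot,T^r)(h_s-\hat h_s)$. The derivative then equals

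$$nu_s\Big[\tfrac14\big(R_s(h_s)-R_s(\hat h_s)\big)+2\big(R_s(g_r)-R_s(\hat h_s)\big)\Big].$$

Since $g_r$ is a blend, $R_s(g_r)\ge\mathrm{OPT}_{s,k+1}=R_s(\hat h_s)-\eta_s$. Integrating over $r$,

$$R_i(\varphi(T^1))-R_i(\varphi(T^0))\ge\frac{nu_s}{4}\Big[R_s(h_s)-R_s(\hat h_s)-8\eta_s\Big].\tag{3}$$

The right side does not depend on the other blocks. If it were positive, correcting block $s$ would strictly help agent $i$ whatever the others report, and its report would be self-defeating. Therefore $R_s(h_s)\le R_s(\hat h_s)+8\eta_s=\mathrm{OPT}_{s,k+1}+9\eta_s$. □

To account for the difference between $w$ and $q$, let $G(w)$ be the set of all vector functions $g=(g_1,\dots,g_n)$ of the form

$$g_i=\lambda(|T-c|)\,|v_i-c|,$$

where $c\in C$, and the votes and the tally come from any choice of classifiers in the classes $H_{s,K}$. Define the *imbalance*

$$\Delta(w)=\sup_{g\in G(w)}\int\langle w-q,g\rangle\,d\mu .$$

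Fix $c\in C$ and an admissible profile, with tally $T$. For each seat, consider the blend

$$f_s=h_s+\tfrac12\lambda(|T-c|)(c-h_s).$$

As $\ell$ is affine in its first argument,

$$\lambda(|T-c|)\big[\ell(h_s,Y_i)-\ell(c,Y_i)\big]=2\big[\ell(h_s,Y_i)-\ell(f_s,Y_i)\big].$$

Apply Lemma 4 at every $x$ and integrate with respect to $\mu$. Using $R_s(f_s)\ge\mathrm{OPT}_{s,k+1}$ and Lemma 8, we get

$$R(\varphi(T))\le2R(c)+2\sum_s\big[R_s(h_s)-R_s(f_s)\big]+\Delta(w)\le2R(c)+18\sum_s\eta_s+\Delta(w).\tag{4}$$

The last expression does not depend on the profile. There are $nB$ seats, so Lemma 7 and an infimum over $c$ yield

$$\mathbb E\Big[\max_{\text{admissible profiles}}R(\varphi(T))\Big]\le\Big(2+\frac{18}{K}\Big)r^*+54BL_K+\Delta(w).\tag{5}$$

It remains to choose the parameters. Let $\sigma_i=\sup q_i$ and $\tau=\epsilon/4$, and set

$$w_i=(1-\tau)q_i+\tau\sigma_i/\kappa .\tag{6}$$

Then $\tau\sigma_i/\kappa\le w_i\le\sigma_i$. Hence $w$ is a weighting of depth $B=\lfloor\log_2(\kappa/\tau)\rfloor+1$, and $\sum_i\sup w_i\le\kappa$. Since $0\le g_i\le9/8$ and $w_i-q_i\le\tau\sigma_i/\kappa$, we have $\Delta(w)\le2\tau=\epsilon/2$. Finally, take

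$$K=\lceil18/\delta\rceil,\qquad m=\big\lceil(108AB)^2(41\kappa)^{2K}d/\epsilon^2\big\rceil .$$

This makes $54BL_K\le\epsilon/2$, and the theorem follows from (5). □

**Remark 9.** The mechanism has two further game-theoretic properties.

First, honesty is nearly dominant. The bracket in (3) is at least $-9\eta_s$ for any lie. Changing blocks one at a time and applying Lemma 7, the expectation of the largest gain available to agent $i$, over all lies and all reports of the others, is at most

$$\frac{\sigma_i}{8}\Big(\delta\inf_{c\in C}R_i(c)+\epsilon\Big).$$

With shared inputs $\sigma_i=1/n$, so the gain is small even relative to the agent's own weight.

Second, with shared inputs the risk bound survives coalitions that choose their reports jointly to minimize their members' total expected risk. Replace each member's $Y_i$ by the average over its coalition. This leaves $R$ unchanged, and in the new instance no member's report is self-defeating.

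### A Matching Lower Bound

Since we allow both manipulable and improper mechanisms, the known lower bound of 2 for strategyproof mechanisms does not apply. We show that the bound holds nonetheless. As in the lower bound of Meir et al. (2008), the obstacle is that mild preferences cannot be told apart from strong ones.

**Theorem 10.** *Suppose that two concepts in $C$ disagree on infinitely many points. Let $n$ be even, $1\le\alpha<2$ and $\epsilon<(2-\alpha)/4$. For every $m$ there is a shared distribution on which no mechanism is an $(\alpha,\epsilon)$-approximation. This holds even if labels are deterministic and every agent best-responds to a belief with full support.*

*Proof.* Use the uniform distribution on $N$ points where the two concepts disagree. After exchanging the names of the labels at some points, these concepts are the constants 0 and 1 there. Split the agents into halves $I_+$ and $I_-$.

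Fix the public coins. There are at most $M=2^{nm}$ report profiles $z$. Let $p(z)$ be the average of the output over the $N$ points. To each report $z_i$ associate a vector $a(z_i)$, indexed by the others' reports $z_{-i}$. Its entries are $1+p(z_i,z_{-i})$ if $i\in I_+$, and $2-p(z_i,z_{-i})$ if $i\in I_-$.

Let $z_i^*$ maximize the Euclidean norm of $a(z_i)$, and give agent $i$ the belief $P_i$ proportional to $a(z_i^*)$. For every report $z_i$,

$$\|a(z_i)-a(z_i^*)\|^2\le2\big\langle a(z_i^*),\,a(z_i^*)-a(z_i)\big\rangle\le4M\,\mathbb E_{P_i}\big[a(z_i^*)-a(z_i)\big].\tag{7}$$

The profile $z^*$ depends on the coins but not on the labels. By symmetry, assume that $\mathbb E[p(z^*)]\ge1/2$.

Give the agents of $I_-$ the all-zero labeling. Their risk is $p(z)$, so by (7) each of their best responses has the same vector as $z_i^*$.

Give the agents of $I_+$ a common random labeling $Y$, equal to 1 independently at each point with probability $1/2+\gamma$, where $0<\gamma<1/2$. Their risk at profile $z$ has mean $1/2+\gamma-2\gamma p(z)$. By Hoeffding's inequality, with probability at least $1-2Me^{-2N^{1/3}}$ it is within $N^{-1/3}$ of its mean for all $z$. In that event, any best response to $P_i$ makes the right side of (7) at most $4MN^{-1/3}/\gamma$.

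Replace the reports $z_i^*$ by best responses, one agent at a time. In the above event, the resulting profile $z$ satisfies

$$|p(z)-p(z^*)|\le n\sqrt{4MN^{-1/3}/\gamma}.$$

As $N\to\infty$, the global risk, in expectation over the coins and $Y$, is therefore at least

$$\frac14+\frac\gamma2+\Big(\frac12-\gamma\Big)\mathbb E[p(z^*)]-o(1)\ge\frac12-o(1).$$

The constant 0 shows that $\mathbb E[r^*]\le1/4+\gamma/2$. So for some $Y$ the expected risk exceeds $\alpha r^*$ by at least $(2-\alpha)/4-\gamma-o(1)$. This is more than $\epsilon$ for small $\gamma$ and large $N$. □

Call a ratio $\alpha$ *achievable* for $C$ if for all $n$ and $\epsilon>0$ there is an $m$ that permits an $(\alpha,\epsilon)$-approximation for all distributions.

**Corollary 11.** *Let $|C|\ge2$. If $C$ has finite VC dimension, its least achievable ratio is 2. Otherwise no ratio is achievable.*

*Proof.* Since $r^*\le1$, Theorem 5 with $\delta=\epsilon$ shows that 2 is achievable. For the lower bound, repeat the proof of Theorem 10 on a single point of disagreement, with $Y_i=1/2+\gamma$ for $i\in I_+$. The error terms then vanish.

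If the dimension is infinite, take the uniform distribution on $2nm$ shattered points, and honest agents with a common uniformly random labeling. Then $r^*=0$, but at least half of the points are never queried, so the expected risk is at least $1/4$. □

## More General Settings

Inequality (5) holds for any weighting, and its proof uses little about the ladder. We exploit these two facts in turn.

### Unknown Distributions

Suppose that the mechanism can draw unlabeled points from each $\rho_i$, but knows nothing else about it. The function $q$ cannot be estimated in general. By (5), however, any weighting with small imbalance will do. We find one by online gradient descent (Zinkevich 2003), in the manner of multicalibration algorithms (Hébert-Johnson et al. 2018).

Let $\tau=\epsilon/10$, and let $W$ be the set of probability vectors whose entries are all at least $\tau/n$. Every function $w:\mathcal X\to W$ is a weighting of depth $B=\lfloor\log_2(n/\tau)\rfloor+1$, and $\sum_i\sup w_i\le n$. For $g\in G(w)$ write

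$$D(w,g)=\int\langle w-q,g\rangle\,d\mu=\frac1n\sum_{i\in I}\int\big(\langle w,g\rangle-g_i\big)\,d\rho_i .$$

The last form can be estimated from unlabeled points.

**Mechanism 2**

1. Set $w^1\equiv(1/n,\dots,1/n)$ and $J=\lceil n/\tau^2\rceil$.
2. For $j=1,\dots,J$, draw $m$ fresh points from each $\rho_i$. Choose $g^j\in G(w^j)$ that maximizes the sample estimate of $D(w^j,g)$ to within $1/m$. Let $w^{j+1}(x)$ be the Euclidean projection of $w^j(x)-\frac\tau n g^j(x)$ onto $W$.
3. Draw $j$ uniformly from $\{1,\dots,J\}$, and run Mechanism 1 with $w^j$ and $K=\lceil18/\delta\rceil$.

**Theorem 12.** *Let $\delta,\epsilon\in(0,1)$. Mechanism 2 is a $(2+\delta,\epsilon)$-approximation for all distributions. It uses $m=(2n)^{O(1/\delta)}d\,\epsilon^{-2}\log^2(2/\epsilon)$ labels and $O(nm/\epsilon^2)$ unlabeled points per agent.*

*Proof.* The reports have no influence on $w^j$. Hence (5) applies, with $n$ in place of $\kappa$ in the definition of $L_K$. We must bound the expected imbalance.

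Fix $w=w^j$. For $g\in G(w)$ we have

$$\langle w,g\rangle-g_i=\varphi(|T-c|)-\lambda(|T-c|)\,|v_i-c|,$$

which is an $O(1)$-Lipschitz function of $(T,c,v_i)$. By Lemma 6, these three arguments range over classes of complexity at most $2nL_K$, $L_K$ and $BL_K$. Applying (c) and (d) to each agent's sample gives

$$\mathbb E[\Delta(w^j)]\le\mathbb E[D(w^j,g^j)]+O\big((n+B)L_K\big).\tag{8}$$

Let $q'=(1-\tau)q+\tau(1/n,\dots,1/n)$, which takes values in $W$. Projection onto $W$ does not increase the distance to $q'(x)$, and $\|g^j(x)\|^2\le2n$. So at every $x$,

$$\|w^{j+1}-q'\|^2\le\|w^j-q'\|^2-\frac{2\tau}n\langle w^j-q',g^j\rangle+\frac{2\tau^2}n .$$

Summing over $j$ and using $\|w^1-q'\|^2\le2$,

$$\frac1J\sum_{j=1}^J\langle w^j-q',g^j\rangle\le\frac n{\tau J}+\tau\le2\tau .$$

Also $\langle q'-q,g^j\rangle\le2\tau$. After integration, the average of $D(w^j,g^j)$ over $j$ is at most $4\tau$.

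For $m$ of the stated order, the error term in (8) is at most $\tau$, and $54BL_K\le\epsilon/2$. The expected imbalance is then at most $5\tau=\epsilon/2$, and (5) completes the proof. □

### Regression

We return to known distributions, but let $Y_i(x)\in[0,1]$ be a real label. Risk is now expected absolute error, as in Dekel et al. (2010). The benchmark $r^*$ is the optimal risk in a class $F$ of functions from $\mathcal X$ to $[0,1]$. The *pseudo-dimension* of $F$ is the VC dimension of the functions $(x,\theta)\mapsto\mathbf 1[\theta<f(x)]$, for $f\in F$.

**Theorem 13.** *Let $\delta,\epsilon\in(0,1)$, and let $F$ have pseudo-dimension $d\ge1$. There is a $(2+\delta,\epsilon)$-approximation that outputs a randomized predictor and asks each agent for $(2\kappa/\epsilon)^{O(1/\delta)}\,d$ labels.*

*Proof.* Consider classification on $\mathcal X\times[0,1]$. Agent $i$ draws $x$ from $\rho_i$ and $\theta$ uniformly, and its label is $\mathbf 1[\theta<Y_i(x)]$. The mechanism computes this bit from the reported real label. Let $C=\{\mathbf 1[\theta<f(x)]:f\in F\}$.

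A classifier $h(x,\theta)$ that is nonincreasing in $\theta$ defines a randomized predictor. Draw $U$ uniformly from $[0,1]$, and predict the length $Z(x)$ of the interval $\{\theta:h(x,\theta)>U\}$. For every $y\in[0,1]$,

$$\mathbb E|Z(x)-y|=\int_0^1\big|h(x,\theta)-\mathbf 1[\theta<y]\big|\,d\theta .$$

For such classifiers the two problems therefore have the same risks, and hence the same incentives.

Run Mechanism 1 with the weighting (6) and $\tau=\epsilon/40$. The weights do not depend on $\theta$, so the output is nonincreasing in $\theta$ whenever all the $h_s$ are. Blends need not be monotone, and we modify the ladder accordingly. For a blend $g$, let

$$\bar g(x)=\int_0^1g(x,\theta)\,d\theta,\qquad \tilde g(x,\theta)=\min\Big\{1,\max\Big\{0,\frac{\bar g(x)-\theta}{\tau}\Big\}\Big\}.$$

Define $H_{s,k+1}$ to be $H_{s,k}$ together with the functions $\tilde g$, for all blends $g$ of the form (2). Every member of the new ladder is nonincreasing in $\theta$. Two parts of the analysis change.

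First, the blends have complexity at most $41\kappa L_k$, as in Lemma 6. The functions $\bar g$ obey the same bound, because a supremum of integrals is at most the integral of the suprema. Passing to $\tilde g$ costs a factor of $1/\tau$ by (c). With the union bound in (b), Lemma 6 now holds for $L_k=A(43\kappa/\tau)^k\sqrt{d/m}$.

Second, for every $y\in[0,1]$,

$$\int_0^1\big|\tilde g-\mathbf 1[\theta<y]\big|\,d\theta\le|\bar g-y|+\tau\le\int_0^1\big|g-\mathbf 1[\theta<y]\big|\,d\theta+\tau .$$

Let $\pi_s$ be $1/n$ times the probability of $X_s$ under its agent's distribution. Every blend then satisfies $R_s(g)\ge\mathrm{OPT}_{s,k+1}-\tau\pi_s$. Lemma 8 and (4) use $\mathrm{OPT}_{s,k+1}$ only as a lower bound on the risk of blends. They remain valid if we substitute $\mathrm{OPT}_{s,k+1}-\tau\pi_s$ for it, both there and in the definition of $\eta_s$.

Since $\sum_s\pi_s=1$, the right side of (5) grows by $18\tau$. We have $\Delta(w)+18\tau\le20\tau=\epsilon/2$. Taking $K=\lceil18/\delta\rceil$, and $m$ large enough that $54BL_K\le\epsilon/2$, proves the theorem. □

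In particular, the mechanism competes with all affine functions on $\mathbb R^p$, using a number of labels linear in $p$. Truncating these functions to $[0,1]$ can only lower their risk, and gives a class of pseudo-dimension at most $p+1$.

## Conclusions

We asked how much accuracy is lost when training labels come from selfish agents. If the learner may go outside the concept class, and agents avoid lies that are certain to hurt them, the answer is a factor of 2 for every nontrivial learnable class. The rule designed for two constant functions already attains this factor, once the agents vote through hypotheses from a random rung of a suitable ladder. The richness of the class affects only the sample size, and does so linearly.

Three questions remain open. We do not know whether the exponential dependence on $1/\delta$ is necessary. We also do not know whether, under our assumption and with arbitrary distributions, a constant ratio is possible when the output must be a lottery over $C$. Finally, it would be useful to implement the mechanism efficiently given an oracle for risk minimization over $C$.
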